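\documentclass[10pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.7cm,right=3.7cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{A Short Proof of the Conditions for Bayes' Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  \citet{kujala2011} gave five equivalent conditions on two random
  variables with values in arbitrary measurable spaces, one of them
  being $P_{X,Y}\ll P_X\times P_Y$. He also showed that, when $Y$ has a
  conditional density $p(y\mid x)$, they hold exactly when Bayes'
  formula is valid. We give a shorter proof in the same generality. One
  argument about null sets ties the five conditions together. The
  result on Bayes' formula comes from clearing its denominator
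  $m(y)=\int p(y\mid x)dP_X(x)$: a symmetry shows that
  \[
  m(y)\,dP_{X,Y}=p(y\mid x)\,d(P_X\times P_Y)
  \]
  for every jointly measurable conditional density, whether or not its
  reference measure is $\sigma$-finite. It follows in addition that,
  for such a density, Bayes' formula is valid if and only if $m(Y)>0$
  almost surely.
  \bigskip

  \noindent
  \textbf{AMS subject classifications:} 60A05; 60A10.
\end{abstract}

\section{Preliminaries}

The definitions are those of \citet{kujala2011}. The random variables
$X$ and $Y$ take values in arbitrary measurable spaces
$(\mathsf X,\mathcal X)$ and $(\mathsf Y,\mathcal Y)$. We abbreviate
their joint distribution and the product of their marginal
distributions to
\[
P:=P_{X,Y},\qquad Q:=P_X\times P_Y.
\]
Sets and functions are understood to be measurable, densities take
values in $[0,\infty]$, and $0\cdot\infty=0$. The sections of
$S\subset\mathsf X\times\mathsf Y$ are written $S_y\subset\mathsf X$
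and $S_x\subset\mathsf Y$. The restriction of a measure $\mu$ to a set
$A$ is $\mu_A:=\mu(\,\cdot\cap A)$.

Measures need not be $\sigma$-finite unless this is stated. Their
\emph{product} is defined by countable covers with rectangles:
\begin{equation}\label{eq:product}
(\mu\times\nu)(S):=\inf\Big\{\sum_k\mu(A_k)\nu(B_k):
S\subset\bigcup_k A_k\times B_k\Big\}.
\end{equation}
For $\sigma$-finite factors this is the usual product.

A \emph{conditional distribution} of $X$ given $Y$ is a family of
measures $P_{X\mid y}$, with $P_{X\mid y}(A)$ measurable in $y$ for each
$A$, such that
\begin{equation}\label{eq:cond}
P(S)=\int P_{X\mid y}(S_y)\,dP_Y(y)
\qquad\text{for all }S\in\mathcal X\otimes\mathcal Y.
\end{equation}
The sets $S=\mathsf X\times B$ show that $P_{X\mid y}$ has mass one
outside a $P_Y$-null set, which we ignore when integrating. A
\emph{conditional density} w.r.t.\ $\mu$ is a jointly measurable
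function $p(x\mid y)\ge0$ for which the measures $p(x\mid y)d\mu(x)$
form a conditional distribution.

We use the Radon--Nikod\'ym theorem for probability measures, and
Tonelli's theorem for $\sigma$-finite measures only. For part (b) of
Theorem~\ref{bayes} we also use the existence of an i.i.d.\ sequence
with any given distribution. All three are in \citet{halmos1950}.
Finally, if a probability measure $\alpha$ has a density $f$ w.r.t.\ any
measure $\mu$, then
\begin{itemize}
\item[(D)] $0<f<\infty$ holds $\alpha$-a.e., and on $\{f>0\}$ the
  measure $\mu$ is $\sigma$-finite and has the same null sets as
  $\alpha$.
\end{itemize}
Indeed, $\alpha\{f=0\}=\mu\{f=\infty\}=0$ and
$\mu(A\cap\{f>1/n\})\le n\alpha(A)$.

\section{The regularity conditions}

The first result is Theorem~1 of \citet{kujala2011}.

\begin{theorem}\label{xythm}
  For any random variables $X$ and $Y$, these five conditions are
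  equivalent:
  \begin{enumerate}
  \item $P_{X,Y}$ has a density w.r.t.\ some product $\mu\times\nu$;
  \item $P_{X,Y}\ll P_X\times P_Y$;
  \item there is a conditional density $p(x\mid y)$ w.r.t.\ some
    $\sigma$-finite $\mu$;
  \item there is a conditional distribution with $P_{X\mid y}\ll P_X$
    for every $y$;
  \item for some $\mu$, there are a density $p(x)$ of $X$ w.r.t.\ $\mu$
    and a conditional distribution with $P_{X\mid y}\ll\mu$ for every
    $y$.
  \end{enumerate}
  They are unaffected by interchanging $X$ and $Y$. Moreover,
  \begin{enumerate}
  \item[6.] they pass from $(X,Y)$ to $(F(X),G(Y))$ for all measurable
    maps $F$ and $G$.
  \end{enumerate}
\end{theorem}

Condition 2 defines the dominated Bayesian experiments of
\citet{florens1990}. For its relation to conditions such as 4, see also
\citet{macci1997} and, on standard Borel spaces,
\citet[Chapter~3]{polyanskiy2025}.

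Kujala passes from 4 to 3 by taking $\mu=P_X$. This leaves open the
joint measurability of the density. The following example, of a
familiar kind, shows that the given conditional distribution may have
no such density. Our proof will avoid this step.

\begin{example}\label{ex:version}
  Let $X=(X_t)_{t\in[0,1]}$ consist of independent fair bits, with the
  product $\sigma$-algebra, and let $Y$ be uniform on $[0,1]$ and
  independent of $X$. Put $K_y:=P_X(\,\cdot\mid x_y=1)\ll P_X$. Each
  $A\in\mathcal X$ depends on countably many bits, so $K_y(A)=P_X(A)$
  for all but countably many $y$. Hence $K$ is a conditional
  distribution as in condition 4. A jointly measurable $f(x,y)$ also
  depends on $x$ through a fixed countable set of bits. For any other
  index $y$, the measure $f(x,y)dP_X(x)$ gives equal mass to
  $\{x_y=0\}$ and $\{x_y=1\}$, and so differs from $K_y$.
\end{example}

\subsection{Bayes' formula}

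Suppose now that $Y$ has a conditional density $p(y\mid x)$ w.r.t.\ a
measure $\nu$. The denominator of Bayes' formula is
\[
m(y):=\int p(y\mid x)\,dP_X(x).
\]
Our main observation is that the formula needs no further assumption
until one divides by $m$.

\begin{lemma}\label{identity}
  If $p(y\mid x)$ is a conditional density of $Y$ given $X$ w.r.t.\ an
  arbitrary measure $\nu$, then
  \begin{equation}\label{eq:identity}
  \int_S m(y)\,dP=\int_S p(y\mid x)\,dQ
  \qquad\text{for all }S\in\mathcal X\otimes\mathcal Y.
  \end{equation}
\end{lemma}

This leads to Kujala's Theorem~2, with an added condition (d). A
quotient whose denominator is $0$ or $\infty$ is read as $0$.

\begin{theorem}\label{bayes}
  Under the hypothesis of Lemma~\ref{identity}, these statements are
  equivalent:
  \begin{enumerate}
  \item[(a)] The conditions of Theorem~\ref{xythm} hold.
  \item[(b)] For some $V\in\mathcal Y$, the measure $\nu_V$ is
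    $\sigma$-finite, and w.r.t.\ $\nu_V$ the functions $p(y\mid x)$ and
    $m(y)$ are a conditional and a marginal density of $Y$.
  \item[(c)] A conditional distribution of $X$ given $Y$ is
    \[
    P_{X\mid y}(A):=\frac{\int_A p(y\mid x)\,dP_X(x)}{m(y)}.
    \]
  \item[(c$'$)] Whenever $X$ has a density $p(x)$ w.r.t.\ a measure
    $\mu$, it has, w.r.t.\ $\mu$, the conditional density
    \[
    p(x\mid y):=\frac{p(y\mid x)p(x)}{\int p(y\mid x')p(x')\,d\mu(x')}.
    \]
  \item[(d)] $m(Y)>0$ almost surely.
  \end{enumerate}
  If they hold and $\nu$ is semifinite (each nonnull set has a subset
  of finite positive measure), then $m$ is a density of $Y$ w.r.t.\
  $\nu$ itself.
\end{theorem}

For $\sigma$-finite $\nu$, statement (c) is the classical Bayes theorem
\citep[Theorem~1.31]{schervish1995}. In that case \eqref{eq:identity}
is immediate, because $P$ and $Q$ have the densities $p(y\mid x)$ and
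$m(y)$ w.r.t.\ $P_X\times\nu$. Related formulas for $dP/dQ$, with
absolute continuity assumed, are in \citet[Theorem~11]{bermudez2025}.
We know of no earlier statement of \eqref{eq:identity} for arbitrary
$\nu$, where it holds even if $m$ is not a density and $dP/dQ$ does not
exist. A variant of Kujala's first example illustrates this.

\begin{example}
  Let $X$ be uniform on $[0,1]$, and let an independent fair coin decide
  whether $Y=X$ or $Y=2$. W.r.t.\ the counting measure,
  $p(y\mid x)=\frac12$ for $y\in\{x,2\}$ and $p(y\mid x)=0$ otherwise.
  Then $m(2)=\frac12$ and $m=0$ elsewhere, so (d) fails. The two
  measures in \eqref{eq:identity} still agree: both are
  $\frac14P_X\times\delta_2$.
\end{example}

\subsection{Comparison with the earlier proof}

Kujala proves Theorem~\ref{xythm} by a cycle of five implications.
Besides the step discussed in Example~\ref{ex:version}, it contains two
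separate arguments that discard the zeros of marginal densities. One of
them modifies a conditional distribution, and the other relies on a
Fubini theorem without $\sigma$-finiteness, taken from
\citet{mukherjea1972}. We keep the idea of discarding zeros, but apply
it once and in one coordinate. Neither the modification nor Mukherjea's
theorem is needed. The use of $dP/dQ$ and the proof of statement 6 are
as in Kujala's paper.

The larger saving is in Theorem~\ref{bayes}. Kujala reaches Bayes'
formula through (b), which takes his longest argument. He maximizes
$\int_V m\,d\nu$ over the sets on which $\nu$ is $\sigma$-finite, proves
the maximum finite, compares $\nu$ with $\nu_V$ on all such sets, and
transfers the conditional density to $\nu_V$. Only then does the
classical computation apply. With Lemma~\ref{identity}, the formula
follows by division, and no $\sigma$-finite part of $\nu$ has to be
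found. Statement (b) becomes a side result, which we obtain by sampling
from $P_X$. This is a randomized form of the selection of a countable
subfamily in \citet{halmossavage1949}.

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{xythm}]\leavevmode
\begin{description}
\item[2 $\Rightarrow$ 1, 3, 4:] The function $r:=dP/dQ$ is a joint
  density. By Tonelli's theorem the measures $r(x,y)dP_X(x)$ satisfy
  \eqref{eq:cond}, so $r$ is also a conditional density
  w.r.t.~$P_X$.\footnote{To have mass one for every $y$, put
  $r(\cdot,y):=1$ on the $P_Y$-null set where this fails.}

\item[3 or 4 $\Rightarrow$ 5:] Under 3, Tonelli's theorem gives the
  density $p(x)=\int p(x\mid y)dP_Y(y)$. Under 4, take $\mu=P_X$ and
  $p(x)=1$.

\item[1 or 5 $\Rightarrow$ 2:] In condition 1 we may take $\mu$ and
  $\nu$ to be $\sigma$-finite. Indeed, the sets $\{p(x,y)>1/n\}$ have
  finite product measure, so countably many rectangles with
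  $\mu(A_k)\nu(B_k)<\infty$ cover them all. Drop the null rectangles.
  The rest carry $P$ and have sides of finite measure, so $\mu_A$ and
  $\nu_B$ are $\sigma$-finite for $A:=\bigcup A_k$ and $B:=\bigcup B_k$.
  By \eqref{eq:product}, $\mu_A\times\nu_B$ is the restriction of
  $\mu\times\nu$ to $A\times B$, and it can replace $\mu\times\nu$.

  Under either condition, $X$ now has a density $p(x)$ w.r.t.\ $\mu$,
  and
  \begin{equation}\label{eq:sections}
  P(T)=0\quad\text{whenever}\quad\mu(T_y)=0\text{ for all }y.
  \end{equation}
  This follows from Tonelli's theorem under 1 and from \eqref{eq:cond}
  under 5. Given $S$ with $Q(S)=0$, let
  \[
  T:=\{\,(x,y)\in S: p(x)>0,\ P_X(S_y)=0\,\}.
  \]
  The two constraints hold $P_X$-a.e.\ and $P_Y$-a.e., respectively, so
  $P(S)=P(T)$. Each $T_y$ is a $P_X$-null subset of $\{p>0\}$, hence
  $\mu$-null by (D). Thus $P(S)=0$ by \eqref{eq:sections}.

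\item[Symmetry and 6:] Condition 2 is symmetric in $X$ and $Y$. The map
  $(x,y)\mapsto(F(x),G(y))$ sends $P$ to $P_{F(X),G(Y)}$ and $Q$ to
  $P_{F(X)}\times P_{G(Y)}$, and taking images preserves absolute
  continuity.\qedhere
\end{description}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{identity}]
  For all $x,x'\in\mathsf X$ and $B\in\mathcal Y$,
  \[
  \int_B p(y\mid x')\,dP_{Y\mid x}(y)=\int_B p(y\mid x)\,dP_{Y\mid x'}(y),
  \]
  since both sides equal $\int_B p(y\mid x)p(y\mid x')\,d\nu(y)$. Fix an
  $x$ for which $P_{Y\mid x}$ has mass one, and integrate over $x'$
  w.r.t.\ $P_X$. On the left, apply Tonelli's theorem to the probability
  measures $P_X$ and $P_{Y\mid x}$. On the right, the measures
  $P_{Y\mid x'}$ average to $P_Y$. We get
  \[
  \int_B m(y)\,dP_{Y\mid x}(y)=\int_B p(y\mid x)\,dP_Y(y).
  \]
  Now take $B=S_x$ and integrate over $x$ w.r.t.\ $P_X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bayes}]
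  By (D), applied to the measures $P_{Y\mid x}$, we have
  $0<p(y\mid x)<\infty$ for $P$-a.e.\ $(x,y)$.
\begin{description}
\item[(a) $\Rightarrow$ (d):] For $S=\{m(y)=0,\ p(y\mid x)>0\}$,
  identity \eqref{eq:identity} forces $Q(S)=0$. Hence
  $P_Y\{m=0\}=P(S)=0$ by condition 2.

\item[(d) $\Rightarrow$ (c):] For $S=\{m(y)=\infty,\ p(y\mid x)\le n\}$,
  it gives $\infty\cdot P(S)\le n$, so $P(S)=0$. Letting $n\to\infty$,
  we find $P_Y\{m=\infty\}=0$. Thus $0<m(y)<\infty$ a.e.\ under both $P$
  and $Q$, and we may divide the two measures in \eqref{eq:identity} by
  $m$:
  \[
  P(S)=\int_S\frac{p(y\mid x)}{m(y)}\,dQ
  =\int\frac{\int_{S_y}p(y\mid x)\,dP_X(x)}{m(y)}\,dP_Y(y)
  \quad\text{for all }S.
  \]

\item[(c) $\Rightarrow$ (a):] The measures in (c) satisfy condition 4.

\item[(c) $\Leftrightarrow$ (c$'$):] Since $dP_X=p(x)d\mu$, the function
  in (c$'$) is a $\mu$-density of the measure in (c) for every $y$. The
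  choice $\mu=P_X$ is always available.

\item[(b) $\Leftrightarrow$ (d):] By (D), (b) implies (d). Conversely,
  draw $x_1,x_2,\dots$ independently from $P_X$ and put
  \[
  V:=\{\,y:p(y\mid x_n)>0\text{ for some }n\,\}.
  \]
  By (D), $\nu_V$ is almost surely $\sigma$-finite. If $m(y)>0$, each
  draw has the same positive chance of putting $y$ in $V$, so $y\in V$
  almost surely. By (d) and Tonelli's theorem, $P_Y(V)=1$ almost surely.
  Fix a sequence with both properties. Then
  \[
  P(S)=P(S\cap(\mathsf X\times V))
  =\int\!\int_{S_x}p(y\mid x)\,d\nu_V(y)\,dP_X(x),
  \]
  so $p(y\mid x)$ is a conditional density w.r.t.\ $\nu_V$. For
  $S=\mathsf X\times B$, Tonelli's theorem turns this into
  $P_Y(B)=\int_B m\,d\nu_V$.
\end{description}
For the last assertion, let $B\subset\{m>0\}\setminus V$ have finite
$\nu$-measure. Tonelli's theorem gives $\int_B m\,d\nu=P_Y(B)=0$, so
$\nu(B)=0$. If $\nu$ is semifinite, the whole set $\{m>0\}\setminus V$
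is therefore null, and $m\,d\nu=m\,d\nu_V$.
\end{proof}

\subsection{Generalization}

Kujala's Theorem~3 extends Theorem~\ref{xythm} to finitely many
variables, and he proves it by repeating each step. It can instead be
deduced from the case of two. Write $Z_k:=(X_1,\dots,X_{k-1})$, and form
products of several measures by iterating \eqref{eq:product} from left
to right.

\begin{definition}
  A \emph{Bayes network} for $X_1,\dots,X_n$ is a factorization of their
  joint distribution, after a suitable renumbering, into conditional
  distributions of each $X_k$ given some of the earlier variables.
\end{definition}

\begin{theorem}\label{many}
  For any random variables $X_1,\dots,X_n$, these five conditions are
  equivalent:
  \begin{enumerate}
  \item $P_{X_1,\dots,X_n}$ has a density w.r.t.\ some product
    $\mu_1\times\dots\times\mu_n$;
  \item $P_{X_1,\dots,X_n}\ll P_{X_1}\times\dots\times P_{X_n}$;
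  \item[3--5.] there is a Bayes network whose $k$th factor is, for every
    $k$, as in condition 3 (respectively 4, 5) of Theorem~\ref{xythm},
    with $X_k$ and $\mu_k$ in place of $X$ and $\mu$.
  \end{enumerate}
  They pass to $F_1(X_1),\dots,F_n(X_n)$ for all measurable maps $F_k$.
\end{theorem}

\begin{proof}
  Condition 2 does not depend on the numbering, so it suffices to prove
  the equivalence for each fixed numbering. The $k$th factor of a
  network is a conditional distribution of $X_k$ given $Z_k$, and any
  such conditional distributions form a network. Hence each of 3--5
  says that
  \[
  (Z_k,X_k)\text{ satisfies the conditions of Theorem~\ref{xythm} for }
  2\le k\le n.\tag{$*$}
  \]
  From $(*)$ we get $P_{Z_{k+1}}\ll P_{Z_k}\times P_{X_k}$, and so 2 by
  induction. The Radon--Nikod\'ym theorem gives 2 $\Rightarrow$ 1. Under
  1, the pair $(Z_n,X_n)$ has a joint density. The proof of
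  Theorem~\ref{xythm} then gives a density of $Z_n$ w.r.t.\ a
  restriction of $\mu_1\times\dots\times\mu_{n-1}$. Extending it by zero
  yields 1 for $X_1,\dots,X_{n-1}$, and $(*)$ follows by induction. The
  last assertion follows from 2 by taking image measures.
\end{proof}

\end{document}
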